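# Who Solves Matters: Sharp Stability Thresholds for FedDANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedDANE [1] takes a gradient from one cohort of devices and has a second cohort solve Newton-type subproblems with it. The solvers do not move when that gradient vanishes, so their identity might seem irrelevant to convergence. We show that it determines how large the proximal parameter $\mu$ must be. Consider convex, $L$-smooth, $B$-dissimilar losses and gradient cohorts of size $K$, and let $B_K^2=1+(B^2-1)/K$. The threshold for guaranteed convergence is $\Theta(L)$ when solvers are sampled like the gradient devices. It is $\Theta(L\sqrt{B_K})$ when they are sampled from an arbitrary fixed distribution, and $\Theta(LB_K)$ when that distribution may depend on the past. The original analysis requires $\mu\gtrsim LB^2$. The square-root law comes from a nonlinear instability that quadratic problems cannot exhibit. Under full participation we also find the exact constant: convergence holds on all smooth convex problems if and only if $\mu>L/7$.

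## I. Introduction

Most federated methods give every participating device the same job. FedDANE, which Li et al. [1] derived from DANE [2], has two jobs. Devices in the first cohort evaluate one gradient each. Devices in the second cohort solve an optimization problem, which is much more expensive. It is tempting to give the second job to whichever devices are fast, charged or idle.

The method appears to allow this. Its correction term removes the solver's own gradient, so the solver contributes only curvature. Unrepresentative curvature should give a worse preconditioner, and a large proximal parameter should make it harmless. For quadratic losses and solvers drawn from a fixed distribution, this reasoning is correct as soon as $\mu>L$.

In this work, we ask whether the second cohort needs to be representative for general convex losses. It does, and we determine the price when it is not.

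| Choice of solvers | Threshold for $\mu$ |
|---|---|
| All devices, exact gradient | exactly $L/7$ |
| Sampled like the gradient cohort | between $L/7$ and $L$ |
| Sampled from any fixed distribution | $\Theta(L\sqrt{B_K})$ |
| Sampled from a history-dependent distribution | $\Theta(LB_K)$ |

The third row is the main finding. There the gradient is unbiased, the solvers are independent of it and of the past, and all losses are convex with a common minimizer. Even so, no constant multiple of $L$ is a safe choice of $\mu$. Six devices in two dimensions suffice for almost sure exponential divergence.

The same effect arises under the original sampling scheme if devices choose their own proximal parameters. Increasing some of these parameters can turn convergence into divergence.

## II. Related Work

**DANE and Sampled Variants.** With exact local solves, the convex guarantee of [1] requires $\mu>(2B^2+\frac12)L$, whatever the cohort size. Later analyses of DANE-type methods mainly tie $\mu$ to Hessian dissimilarity. S-DANE [3] uses one cohort for both jobs, SVRS [4] keeps one fixed solver, and SPPM-GC [5] samples a solver but uses the exact gradient.

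The closest recent work is by Wang [6], who studies a variance-reduced method with two independent uniform cohorts on quadratic problems. That analysis treats the solvers as a random preconditioner and measures error in the norm induced by its mean. Our lower bound shows that, for general solver distributions, the conclusion of such an argument fails beyond quadratics. We know of no earlier matching thresholds for FedDANE.

**Stochastic Methods with Changing Geometry.** Bounded dissimilarity is the strong growth condition of [7]. For convex losses with a common minimizer, SGD tolerates step sizes of order $1/L$ regardless of $B$ [8]. With one fixed solver, FedDANE is stochastic mirror descent, as studied in [9]. Variable-metric theory usually limits the total variation of the metric [10], which excludes redrawing it every round.

Our potential function is the Bregman version [12] of the Moreau envelope potential of Davis and Drusvyatskiy [11]. Our counterexample uses skewed gradient noise, as does the counterexample to Adam in [13], although here the mirror map is drawn independently of the gradients. Its second-order drift is analogous to the Stokes drift of a particle in a wave [14].

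## III. Methods

### A. Problem Setup

The objective is
$$f(w)=\sum_{k=1}^N p_kF_k(w)=\mathbb E_k[F_k(w)],$$
where $p$ is a probability vector. Throughout, each $F_k$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer $w^*$. We write $f^*=f(w^*)$ and $R=\|w^0-w^*\|$.

### B. Preliminaries: FedDANE

Fix $\mu>0$. Iteration $t$ has three steps.

1. Draw a cohort $S_t$ of $K$ devices independently from $p$, and set $g_t=\frac1K\sum_{k\in S_t}\nabla F_k(w^{t-1})$.
2. Select a cohort $S_t'$ of $K'$ solvers. Each $j\in S_t'$ computes
$$w_j^t=\arg\min_w\ F_j(w)+\langle g_t-\nabla F_j(w^{t-1}),w\rangle+\frac\mu2\|w-w^{t-1}\|^2 .$$
3. Set $w^t=\frac1{K'}\sum_{j\in S'_t}w_j^t$.

Cohorts are multisets, and solves are exact unless stated otherwise. As in [1], a solve is *$\gamma$-inexact* if its output is within $\gamma\|w_j^t-w^{t-1}\|$ of $w_j^t$. *Full participation* means that both averages are replaced by expectations under $p$.

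### C. Selecting the Solvers

We study three rules, each more general than the one before. We label them by an exponent $\alpha$.

- **Representative ($\alpha=0$).** Solvers are drawn independently from $p$. This is the rule of [1].
- **Stationary ($\alpha=\frac12$).** Solvers are drawn independently from an arbitrary fixed distribution $q$.
- **Adaptive ($\alpha=1$).** Solvers are drawn from a distribution that may depend on earlier iterations.

Under all three rules, $S_t$ and $S_t'$ are independent given the past. We write $\mathbb E_t$ for expectation conditional on the first $t-1$ iterations.

## IV. Analysis

**Definition 1 (Dissimilarity).** For $B\ge1$ and $G\ge0$, the losses are $(B,G)$-dissimilar if
$$\mathbb E_k\|\nabla F_k(w)\|^2\le B^2\|\nabla f(w)\|^2+G^2\quad\text{for all }w .$$
They are $B$-dissimilar if this holds with $G=0$. We set $B_K^2=1+(B^2-1)/K$.

The case $G=0$ is the condition of [1], imposed here at every point rather than only at the iterates. It implies that $w^*$ minimizes every $F_k$ of positive weight. Conversely, if the losses share a minimizer and $f$ is $m$-strongly convex, then
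$$\mathbb E_k\|\nabla F_k(w)\|^2\le 2L(f(w)-f^*)\le \frac Lm\|\nabla f(w)\|^2. \tag{1}$$

**Definition 2 (Stability Threshold).** Fix $L,B,K,K'$ and a rule $\alpha$. A value of $\mu$ is *safe* if $\mathbb E\|\nabla f(w^t)\|^2\to0$ for every $B$-dissimilar problem, every starting point and every selection obeying the rule. The threshold $\mu_\alpha^*$ is the supremum of the unsafe values.

**Theorem 3 (Stability Thresholds).** There is an absolute constant $c>0$ such that, for all $B^2\ge7/4$, all $K,K'\ge1$ and each $\alpha\in\{0,\frac12,1\}$,
$$c\,LB_K^{\alpha}\ \le\ \mu^*_\alpha\ \le\ 16\,LB_K^{\alpha}.$$

The upper bounds follow from Theorems 4 and 6, which make $\mathbb E\|\nabla f(w^t)\|^2$ summable when $G=0$. Theorem 5 gives $\mu_\alpha^*\ge L/7$ for every rule. This proves the lower bound when $\alpha=0$ or $B_K$ is bounded, and Theorem 7 covers the remaining cases.

### A. Representative Solvers

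**Theorem 4 (Sufficient Decrease).** Suppose the losses are $(B,G)$-dissimilar, the solvers are representative, and $\mu>L$. Then
$$\mathbb E_t\|w^t-w^*\|^2\le\|w^{t-1}-w^*\|^2-\frac{\mu-L}{\mu^2}\big(f(w^{t-1})-f^*\big)+\frac{\mu+L}{\mu-L}\cdot\frac{G^2}{\mu^2K}.$$

The proof is in Appendix A. The constant $B$ does not appear. The key step is that the correction $g_t-\nabla F_j(w^{t-1})$ has mean zero, which uses the fact that both cohorts come from the same distribution.

**Theorem 5 (Exact Threshold: Full Participation).** Under full participation, with no dissimilarity assumption, every $\mu>L/7$ gives
$$f(w^t)\le f(w^{t-1})-\frac{\mu-L/7}{(\mu+L)^2}\,\|\nabla f(w^{t-1})\|^2 .$$
Conversely, there is a one-dimensional quadratic problem with $w^*=0$, $G=0$ and $B^2=L/m=7/4$ on which $|\mathbb E w^t|\ge|w^0|$ for all $t$ and all $\mu\le L/7$. The mean grows exponentially if $\mu<L/7$ and $w^0\neq0$. The converse also holds for representative cohorts of any sizes.

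Appendix B gives the proof. For comparison, gradient descent with step size $1/\mu$ needs $\mu>L/2$.

### B. Stationary and Adaptive Solvers

**Theorem 6 (Convergence).** Suppose the losses are $(B,G)$-dissimilar and the solvers follow rule $\alpha\in\{\frac12,1\}$. Let $\mu\ge16LB_K^\alpha$, and let the solves be $\gamma$-inexact with $\gamma\le1/(32B_K)$. Then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4L\mu R^2}{T}+\frac{2G^2}{K}.$$
If, in addition, $f$ is $m$-strongly convex and $B^2\le2L/m$, then
$$\mathbb Ef(w^T)-f^*\le2LR^2\Big(1-\frac m{10\mu}\Big)^T+\frac{10G^2}{mK}.$$
For $\alpha=1$, both bounds hold even if the solvers are chosen after $g_t$ is revealed.

The proof (Appendix C) treats FedDANE as mirror descent with a biased gradient. A relative bias of order $1/B_K$ can be tolerated. Arbitrary solvers cause a relative bias of at most $L/\mu$. For stationary solvers, a suitable mirror map absorbs this first-order error and leaves a bias of order $(L/\mu)^2$. This accounts for the two exponents.

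When $G=0$, inequality (1) lets us take $B^2\le L/m$. The number of iterations to reach accuracy $\epsilon$ is then $O\big(B_K^\alpha\frac Lm\log\frac{LR^2}\epsilon\big)$. The guarantee of [1] has the factor $B^2$ in place of $B_K^\alpha$.

**Remark (Quadratic Losses).** On quadratics with $G=0$, stationary solvers need only $\mu>L$. Put $w^*=0$ and $H=\nabla^2f$. The update is $w^+=w-Pg$, where $P$ is independent of $g$ and $(\mu+L)^{-1}I\preceq P\preceq\mu^{-1}I$. Following [6], measure error with $M=(\mathbb EP)^{-1}$. Since $\mathbb E\|g\|^2\le L\,w^\top Hw$,
$$\mathbb E\|w^+\|_M^2\le\|w\|_M^2-\Big(2-\frac{L(\mu+L)}{\mu^2}\Big)w^\top Hw .$$
The coefficient in parentheses is positive for $\mu>L$. For general convex losses, however, both exponents in Theorem 6 are necessary.

**Theorem 7 (Divergence).** There are absolute constants $c,b_0>0$ with the following property. Let $\alpha\in\{\frac12,1\}$ and $B_K\ge b_0$. Then there exist

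- six convex $L$-smooth losses on $\mathbb R^2$, with positive weights and common minimizer $0$, such that $f$ is $(L/B^2)$-strongly convex,
- a selection obeying rule $\alpha$, and
- a value $\mu\ge cLB_K^\alpha$,

such that, for every $K'$, FedDANE started at $(1,0)$ satisfies
$$\liminf_{t\to\infty}\tfrac1t\log\|w^t\|>0\quad\text{almost surely.}$$

These losses are $B$-dissimilar by (1). Multiplying the losses and $\mu$ by a common factor leaves the iterates unchanged, so every smaller $\mu$ is unsafe as well.

The construction is in Appendix D. Two devices define a narrow valley and produce skewed gradient noise across it. Four solvers have a fine ripple in their curvature, each with a different phase. The first-order effects of the ripples cancel on average. Their second-order effects agree in sign and convert the transverse noise into motion up the valley.

The same exponents govern strongly convex problems with arbitrary heterogeneity.

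**Corollary 8 (No Dissimilarity Assumption).** Fix $\kappa\ge7/4$ and consider all problems in which $f$ is $(L/\kappa)$-strongly convex. Under rule $\alpha$, the supremum of the values of $\mu$ for which $\mathbb E\|w^t\|^2$ can be unbounded is
$$\Theta\big(L(1+\kappa/K)^{\alpha/2}\big).$$

*Proof.* Convexity and smoothness give $\mathbb E_k\|\nabla F_k(w)-\nabla F_k(w^*)\|^2\le2L(f(w)-f^*)\le\kappa\|\nabla f(w)\|^2$. Thus Definition 1 holds with $B^2=2\kappa$ and $G^2=2\mathbb E_k\|\nabla F_k(w^*)\|^2$, and Theorems 4 and 6 give the upper bound. Theorem 5, together with Theorem 7 for $B^2=\kappa$, gives the lower bound. ∎

### C. Device-specific Constants

Li et al. [1] also allow device $k$ to use its own parameter $\mu_k$. By Theorem 4, every common value above $L$ is safe. A mixture of such values need not be.

**Theorem 9 (Divergence with Device-specific Constants).** Let $B_K\ge b_0$ and $K'=1$, and let the solvers be representative. There is a $B$-dissimilar problem, with parameters $\mu_k\ge cL\sqrt{B_K}$ for all $k$, on which FedDANE diverges exponentially almost surely.

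See Appendix E. A device with a very large $\mu_k$ hardly moves, so unequal parameters change the effective distribution of the solvers.

## V. Discussions

The two cohorts of FedDANE must be considered together. If they come from the same distribution and share one proximal parameter, dissimilarity and low participation change the threshold of Theorem 5 by at most a factor of seven. If they do not, the threshold can grow polynomially in $B$. A larger gradient cohort reduces this growth through $B_K$. A larger solver cohort does not, since Theorem 7 holds for every $K'$.

Our results are worst-case statements about FedDANE, and we have run no experiments. Theorem 5 is consistent with the observation in [1] that even full participation can fail when $\mu$ is small. Theorem 7 does not explain those experiments, which use representative solvers.

The solvers in Theorem 7 carry very little weight in $f$. The threshold under a bound on $\max_kq_k/p_k$ remains open, as do the exact order for device-specific parameters and the non-convex case.

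## Appendix

When analyzing one iteration, we write $w=w^{t-1}$, $w^+=w^t$, $g=g_t$ and $d_j=w_j^t-w$. The average of the $d_j$ is $d$, and expectations are conditional on the past. The optimality condition of solver $j$ is
$$\mu d_j+\nabla F_j(w+d_j)-\nabla F_j(w)=-g. \tag{2}$$
Monotonicity and then Lipschitz continuity of $\nabla F_j$ give
$$\|d_j\|\le\frac{\|g\|}\mu,\qquad\Big\|d_j+\frac g\mu\Big\|\le\frac{L\|g\|}{\mu^2}. \tag{3}$$
The function $F_S=\frac1K\sum_{k\in S_t}F_k$ is convex and $L$-smooth, and $g=\nabla F_S(w)$. For any $z$ determined by the past, independence of the draws gives
$$\mathbb E\|\nabla F_S(z)\|^2\le B_K^2\|\nabla f(z)\|^2+\sigma^2,\qquad\sigma^2=G^2/K. \tag{4}$$

### A. Proof for Theorem 4

Let $w_j=w+d_j$. By (2),
$$\frac\mu2\|w_j-w^*\|^2=\frac\mu2\|w-w^*\|^2-\frac\mu2\|d_j\|^2-\langle\nabla F_j(w_j)+g-\nabla F_j(w),\,w_j-w^*\rangle .$$
Two applications of convexity give
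$$\langle\nabla F_j(w_j),w_j-w^*\rangle\ge F_j(w_j)-F_j(w^*)\ge F_j(w)-F_j(w^*)+\langle\nabla F_j(w),d_j\rangle .$$
Substitute this and use $-\langle g,d_j\rangle-\frac\mu2\|d_j\|^2\le\|g\|^2/(2\mu)$ to obtain
$$\frac\mu2\|w_j-w^*\|^2\le\frac\mu2\|w-w^*\|^2-\big(F_j(w)-F_j(w^*)\big)-\langle g-\nabla F_j(w),w-w^*\rangle+\frac{\|g\|^2}{2\mu}.$$
The inner product has mean zero because $j\sim p$. Jensen's inequality over the solvers yields
$$\mu^2\,\mathbb E\|w^+-w^*\|^2\le\mu^2\|w-w^*\|^2-2\mu(f(w)-f^*)+\mathbb E\|g\|^2 .$$
We have $\mathbb E\|g-\nabla F_S(w^*)\|^2\le2L(f(w)-f^*)$, and (4) gives $\mathbb E\|\nabla F_S(w^*)\|^2\le\sigma^2$. Young's inequality with weights $\frac{\mu+L}{2L}$ and $\frac{\mu+L}{\mu-L}$ therefore gives
$$\mathbb E\|g\|^2\le(\mu+L)(f(w)-f^*)+\frac{\mu+L}{\mu-L}\sigma^2 .$$
Combining the last two displays proves the theorem. ∎

### B. Proof for Theorem 5

By scaling, assume $L=1$. Define
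$$D_k(v)=F_k(w+v)-F_k(w)-\langle\nabla F_k(w),v\rangle,\qquad u_k=\nabla D_k(d_k),\qquad a_k=d_k-u_k .$$
The function $D_k$ is convex and $1$-smooth, with $D_k(0)=0$ and $\nabla D_k(0)=0$. Hence
$$\tfrac12\|u_k\|^2\le D_k(d_k)\le\langle u_k,d_k\rangle-\tfrac12\|u_k\|^2 .$$
In particular, $\langle u_k,a_k\rangle\ge0$. Smoothness at $0$ and at $d_k$ gives, respectively,
$$D_k\big(d-\tfrac{a_k}2\big)\le\tfrac12\big\|d-\tfrac{a_k}2\big\|^2,$$
$$D_k\big(d+\tfrac{a_k}2\big)\le D_k(d_k)-\tfrac12\|u_k\|^2+\tfrac12\big\|d-\tfrac{a_k}2\big\|^2\le\langle u_k,a_k\rangle+\tfrac12\big\|d-\tfrac{a_k}2\big\|^2 .$$
Average these inequalities, use convexity, and add $\frac12\langle u_k,a_k\rangle\ge0$ on the right:
$$D_k(d)\le\tfrac12\big\|d-\tfrac{a_k}2\big\|^2+\langle u_k,a_k\rangle .$$
Let $u=\mathbb E_ku_k$. By (2), we have $g=-u-\mu d$, $u_k-u=-\mu(d_k-d)$ and $a_k-\mathbb E_ka_k=(1+\mu)(d_k-d)$. Consequently,
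$$\mathbb E_kD_k(d)\le\tfrac18\|d+u\|^2+\langle u,d-u\rangle+\tfrac{(1+\mu)(1-7\mu)}8\,\mathbb E_k\|d_k-d\|^2 .$$
The last term is nonpositive when $\mu\ge1/7$. Since $\frac18\|d+u\|^2\le\frac17\|d\|^2+\|u\|^2$,
$$f(w^+)-f(w)=\langle g,d\rangle+\mathbb E_kD_k(d)\le-\big(\mu-\tfrac17\big)\|d\|^2 .$$
Cocoercivity of $\nabla F_k+\mu I$ in (2) gives $\langle-g,d_k\rangle\ge\|g\|^2/(1+\mu)$. Averaging shows $\|d\|\ge\|g\|/(1+\mu)$, which proves the first claim.

For the converse, give $F_1=0$ weight $3/7$ and $F_2(w)=Lw^2/2$ weight $4/7$. Under full participation, or by independence of the cohorts,
$$\mathbb Ew^+=\Big[1-\frac{4L}7\Big(\frac3{7\mu}+\frac4{7(\mu+L)}\Big)\Big]w .$$
The bracket is strictly increasing in $\mu$ and equals $-1$ at $\mu=L/7$. ∎

### C. Proof for Theorem 6

Write $b=B_K$. Let $\Psi=\sum_jq_jF_j$ in the stationary case and $\Psi=0$ in the adaptive case. The function $\Phi=\frac\mu2\|\cdot\|^2+\Psi$ is $\mu$-strongly convex and $2\mu$-smooth. Define $e$ by
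$$\nabla\Phi(w^+)=\nabla\Phi(w)-g+e .$$

**Step 1: the error.** We claim that
$$\|e\|\le\|g\|,\qquad\|\mathbb Ee\|\le\frac1{8b}\sqrt{\mathbb E\|g\|^2}. \tag{5}$$
For exact solves, (2) gives
$$e=\nabla\Psi(w+d)-\nabla\Psi(w)-\frac1{K'}\sum_{j\in S_t'}\big[\nabla F_j(w+d_j)-\nabla F_j(w)\big].$$
In the adaptive case, (3) gives $\|e\|\le(L/\mu)\|g\|\le\|g\|/(16b)$, however the solvers are chosen.

In the stationary case, $\|e\|\le(2L/\mu)\|g\|\le\|g\|/8$. Replace $d$ and every $d_j$ by $-g/\mu$ in the formula for $e$. By (3), this changes it by at most $2(L/\mu)^2\|g\|\le\|g\|/(128b)$. The resulting expression has mean zero given $S_t$, by the definition of $\Psi$.

Inexact solves move $w^+$ by at most $\gamma\|g\|/\mu$. They therefore change $e$ by at most $2\gamma\|g\|\le\|g\|/(16b)$. This proves (5) in both cases.

**Step 2: the potential.** Let $D_\Phi(z,w)=\Phi(z)-\Phi(w)-\langle\nabla\Phi(w),z-w\rangle$ and $A=2\mu b^2/L$. Define
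$$V(w)=\min_z\big\{A(f(z)-f^*)+D_\Phi(z,w)\big\}\ge0 .$$
The minimizer $z$ satisfies $A\nabla f(z)=\nabla\Phi(w)-\nabla\Phi(z)$. Put
$$X_1=\langle\nabla f(z),w-z\rangle,\qquad X_2=\langle\nabla f(w)-\nabla f(z),w-z\rangle\ge0,\qquad X=X_1+X_2 .$$
Strong monotonicity and cocoercivity of $\nabla\Phi$ give
$$\|w-z\|^2\le\frac{2b^2}LX_1,\qquad b^2\|\nabla f(z)\|^2\le LX_1. \tag{6}$$
Cocoercivity of $\nabla F_S$ gives $\mathbb E\|g-\nabla F_S(z)\|^2\le LX_2$, and likewise $\|\nabla f(w)-\nabla f(z)\|^2\le LX_2$. Together with (4) and (6), these imply
$$\mathbb E\|g\|^2\le2LY,\qquad\|\nabla f(w)\|^2\le2LX,\qquad\text{where }Y=X+\sigma^2/L. \tag{7}$$

Use $z$ as a competitor in the definition of $V(w^+)$. The three-point identity gives
$$V(w^+)\le V(w)+\langle e-g,w-z\rangle+D_\Phi(w,w^+).$$
Strong convexity gives $D_\Phi(w,w^+)\le\|e-g\|^2/(2\mu)\le2\|g\|^2/\mu$. By (5)–(7) and $\mu\ge16L$,
$$\mathbb EV(w^+)\le V(w)-X+\frac Y4+\frac{4L}\mu Y\le V(w)-\frac X2+\frac{\sigma^2}{2L}. \tag{8}$$
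Also, $V(w^0)\le D_\Phi(w^*,w^0)\le\mu R^2$. Summing (8) and applying (7) proves the first bound.

**Step 3: strong convexity.** We have $f(z)-f^*\le\|\nabla f(z)\|^2/(2m)$ and $D_\Phi(z,w)\le AX_1$. Since $b^2\le B^2\le2L/m$, inequality (6) gives
$$V(w)\le\Big(\frac\mu m+A\Big)X_1\le\frac{5\mu}mX .$$
Thus (8) implies $\mathbb EV(w^+)\le(1-\frac m{10\mu})V(w)+\frac{\sigma^2}{2L}$. Finally, smoothness gives
$$f(w)-f^*\le2(f(z)-f^*)+L\|w-z\|^2\le\frac{2L}\mu V(w).$$
Unrolling the recursion proves the second bound. ∎

### D. Proof for Theorem 7

By scaling, it suffices to treat $L=25$. Write $b=B_K$. All constants hidden by $O(\cdot)$ are absolute. In particular, they do not depend on $K$ or on the constant $C$ below.

**Parameters.** Set
$$\eta=Cb^{-\alpha},\qquad\mu=\frac1\eta-13,\qquad\nu=\begin{cases}\eta,&\alpha=1/2,\\1/\sqrt2,&\alpha=1.\end{cases}$$
Choose a positive integer $\omega$ such that
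$$\varepsilon=\frac{2\pi}{\omega\eta}\quad\text{and}\quad\tau=K\varepsilon\quad\text{satisfy}\quad\frac{24}b\le\tau\le\frac{48}b .$$
This is possible for large $b$. Choosing first $C$ and then $b_0$ large makes both $\tau/(\eta\nu)$ and $\eta$ smaller than any prescribed absolute constant. We assume this throughout. In particular, $\tau\le\eta$ and $\mu\ge b^\alpha/(2C)$.

**Losses.** Write $w=(x,y)$, with polar coordinates $(r,\vartheta)$ and polar unit vectors $e_r,e_\vartheta$. For $j=0,1,2,3$, let
$$\Theta_j(w)=\omega(\vartheta+\log r)+\frac{j\pi}2,\qquad h_j(w)=\frac{r^2}{\omega^2}\cos\Theta_j(w),\qquad h_j(0)=0 .$$
The function $h_j$ is single-valued because $\omega$ is an integer. Away from the origin,
$$\nabla\Theta_j=\frac\omega r(e_r+e_\vartheta),\qquad\nabla h_j=-\frac r\omega\sin\Theta_j\,(e_r+e_\vartheta)+\frac{2r}{\omega^2}\cos\Theta_j\,e_r. \tag{9}$$
Since $\|\nabla^2\Theta_j\|=\sqrt2\,\omega/r^2$, the product rule gives $\|\nabla^2h_j\|\le4+5\sqrt2<12$. The gradient extends continuously to the origin with value $0$, so it is $12$-Lipschitz on $\mathbb R^2$.

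The four *ripple devices* have losses
$$F_j(w)=\tfrac12y^2+6\|w\|^2+h_j(w).$$
Each has weight $p_0/4$, where $p_0\in(0,\frac12]$ is chosen in Step 3. The two *valley devices* have losses
$$F_k(w)=\tfrac12(y-\varepsilon\xi_kx)^2,\qquad\xi_k\in\{\tfrac14-K,\ \tfrac14\}.$$
They share the remaining weight in proportions $\frac1{4K}$ and $1-\frac1{4K}$. Under these proportions,
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|\le\tfrac12,\qquad\tfrac{3K}{16}\le\mathbb E\xi^2\le\tfrac K4 .$$

All six losses are convex, $25$-smooth and minimized at $0$. The mean Hessian of the valley devices is $\operatorname{diag}(\varepsilon^2\mathbb E\xi^2,1)$. Hence $f$ is strongly convex with constant at least
$$\frac{3\tau^2}{32K}\ge\frac{54}{Kb^2}\ge\frac{25}{B^2},$$
where we used $B^2\ge Kb^2/2$ for $b^2\ge2$. Only ripple devices will serve as solvers.

**Step 1: an invariant cone.** Let $s=y/(\varepsilon x)$ and $\mathcal C=\{x>0,\ |s|\le2K\}$. The starting point lies in $\mathcal C$, and $|y|\le2\tau x$ on $\mathcal C$. Fix $w\in\mathcal C$ and set
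$$\ell=\frac x\omega=\frac{\eta\varepsilon x}{2\pi}.$$
Assign $\xi_j=0$ to the ripple devices. Let $\varphi$ be their share of $S_t$, let $\bar\xi$ be the average of $\xi_k$ over $S_t$, and put
$$Q=1+|s|+\frac1K\sum_{k\in S_t}|\xi_k|\le4K .$$
A valley gradient equals $\varepsilon x(s-\xi_k)(-\varepsilon\xi_k,1)$, and $|\varepsilon\xi_k|\le\tau$. Therefore
$$g=\varepsilon x\big(O(\tau Q),\ s-\bar\xi\big)+\varphi\big(12w+O(\ell)\big). \tag{10}$$
With $\eta'=1/(\mu+12)=\eta/(1-\eta)$, equation (2) becomes
$$d_j=-\operatorname{diag}(\eta',\eta)\big[g+\nabla h_j(w+d_j)-\nabla h_j(w)\big]. \tag{11}$$
By (3), $\|d_j\|=O(\eta x)$, so both gradients of $h_j$ in (11) are $O(\ell)$. Using $\varepsilon Q\le4\tau$ and $\tau\le\eta$, we obtain
$$\frac{x^+}x=1-12\eta\varphi+O(\eta^2),\qquad\frac{y^+}{\varepsilon x}=(1-\eta-12\eta\varphi)s+\eta\bar\xi+O(\eta^2). \tag{12}$$
Since $|\bar\xi|\le K$,
$$\frac{|y^+|}{\varepsilon x}\le2K\Big(1-12\eta\varphi-\frac\eta2+O(\eta^2)\Big)\le2K\frac{x^+}x .$$
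Thus $w^+\in\mathcal C$ and $x^+/x\in[\frac12,2]$, for every gradient cohort and every choice of ripple solvers.

Let $\mathbb E_0$ denote expectation conditional also on $\varphi=0$. Then $\mathbb E_0\bar\xi=0$ and $\mathbb E_0\bar\xi^2\le\frac14$. Squaring the ratio of the two expressions in (12) gives
$$\mathbb E_0(s^+)^2\le(1-\eta)^2s^2+O(\eta^2)(1+s^2)\le(1-\eta)s^2+O(\eta^2). \tag{13}$$

**Step 2: the outward drift.** Suppose $\varphi=0$. By (3) and (10), $\|d_j\|=O(Q\ell)=O(\tau x)$. Also, $1/\omega=O(\tau)$. Along the segment from $w$ to $w+d_j$, formula (9) therefore reads
$$\nabla\Theta_j=\frac{\mathbf 1+O(\tau)}\ell,\qquad\nabla h_j=-\ell\big(\sin\Theta_j\,\mathbf 1+O(\tau)\big),\qquad\mathbf 1=(1,1).$$
Define
$$\theta_j=\Theta_j(w),\qquad a_j=\sin\Theta_j(w+d_j)-\sin\theta_j\in[-2,2],\qquad\psi=2\pi(\bar\xi-s).$$
Equations (10) and (11) give
$$d_j/\ell=(\eta'a_j,\ \psi+\eta a_j)+O(\tau Q). \tag{14}$$
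Integrating $\nabla\Theta_j$ along the segment shows that the phase advances by $\psi+2\eta a_j+O(\eta^2+\tau Q)$. Hence
$$a_j=\sin(\theta_j+\psi+2\eta a_j)-\sin\theta_j+O(\eta^2+\tau Q).$$
Put $a_j^0=\sin(\theta_j+\psi)-\sin\theta_j$. The last display first gives $a_j=a_j^0+O(\eta+\tau Q)$. A Taylor expansion then gives
$$a_j=a_j^0+2\eta\,a_j^0\cos(\theta_j+\psi)+O(\eta^2+\tau Q). \tag{15}$$

The choice of $\xi$ ensures that $\bar\xi\in\frac14+\mathbb Z$. Thus $\psi\equiv\frac\pi2-2\pi s\pmod{2\pi}$ for every cohort of valley devices. In particular, $\sin\psi=\cos2\pi s$, and $a_j^0$ is a function of $w$ alone.

*Stationary rule.* Let $q$ be uniform on the ripple devices. Averaged over the four phases, $a_j^0$ equals $0$ and $a_j^0\cos(\theta_j+\psi)$ equals $\frac12\sin\psi$. By (15), the average of $a_j$ is $\eta\cos2\pi s+O(\eta^2+\tau Q)$.

*Adaptive rule.* Put all solver probability on an index $j$ maximizing $a_j^0$. This choice depends only on $w$. Since $a_j^0=2\sin(\psi/2)\cos(\theta_j+\psi/2)$, the maximum is at least $\sqrt2\,|\sin(\psi/2)|\ge\sin\psi/\sqrt2$. Hence $a_j\ge\cos(2\pi s)/\sqrt2-O(\eta+\tau Q)$.

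Let $\bar a$ be the average of $a_j$ over $S_t'$. Since $\mathbb E_0Q=O(1+s^2)$, both rules give
$$\mathbb E_0\bar a\ge\nu\cos2\pi s-O\big(\eta\nu+\tau(1+s^2)\big).$$
By (14), the relative increment $\zeta=x^+/x-1$ satisfies $\omega\zeta=\eta'\bar a+O(\tau Q)$. In particular, $|\zeta|=O(Q/\omega)=O(\tau)$, so $\omega\zeta^2=O(\tau Q)$. Using $\log(1+\zeta)\ge\zeta-\zeta^2$, $\cos2\pi s\ge1-2\pi^2s^2$ and $2\pi^2<20$, we conclude that
$$\mathbb E_0\Big[\omega\log\frac{x^+}x\Big]\ge\eta\nu(1-20s^2)-O\big(\eta^2\nu+\tau(1+s^2)\big). \tag{16}$$

**Step 3: divergence.** On $\mathcal C$, define
$$W(w)=\omega\log x-21\nu s^2 .$$
Inequalities (13) and (16), with $\eta$ and $\tau/(\eta\nu)$ small, give
$$\mathbb E_0[W(w^+)-W(w)]\ge\eta\nu(1+s^2)-O\big(\eta^2\nu+\tau(1+s^2)\big)\ge\frac{\eta\nu}2 .$$
By Step 1, every increment of $W$ has absolute value at most $M=\omega\log2+84K^2$. Choose $p_0=\eta\nu/(4K(M+1))$. The event $\varphi>0$ has probability at most $Kp_0$, so
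$$\mathbb E[W(w^+)-W(w)]\ge\frac{\eta\nu}4\qquad\text{for every }w\in\mathcal C. \tag{17}$$
The strong law for bounded martingale differences gives $\liminf_tW(w^t)/t\ge\eta\nu/4$ almost surely. Since $\omega\log\|w^t\|\ge W(w^t)$, the theorem follows. ∎

### E. Proof for Theorem 9

Take the problem of Appendix D with $\alpha=\frac12$, and draw the single solver from $p$. The ripple devices use the parameter $\mu$. The valley devices use a parameter $\mu'\ge1/(\eta\varepsilon)\ge\mu$.

By (3), a valley solver takes the step $-g/\mu'+O(x/\mu'^2)$. Equation (10) then gives
$$\frac{x^+}x=1-\frac{12\varphi+O(\eta)}{\mu'},\qquad\frac{y^+}{\varepsilon x}=\Big(1-\frac{1+12\varphi}{\mu'}\Big)s+\frac{\bar\xi+O(\eta)}{\mu'} .$$
As in Step 1, this step preserves $\mathcal C$. Its effect on $W$ tends to zero uniformly on $\mathcal C$ as $\mu'\to\infty$.

With probability $p_0$, the solver is a uniformly random ripple device, and (17) applies. For sufficiently large $\mu'$, the conditional drift of $W$ is therefore at least $p_0\eta\nu/8$ throughout $\mathcal C$. The increments remain bounded, so the martingale argument of Step 3 gives exponential divergence almost surely. ∎
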